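# Accelerated Policy Gradient: A Short Proof of the $O(1/t^2)$ Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Policy Gradient (APG) is softmax policy gradient with Nesterov momentum and restarts. The main theorem of Chen, Huang, Lee and Hsieh (2024) states that APG converges to an optimal policy of a finite discounted MDP at the rate $\tilde O(1/t^2)$, from any initialization. We give a short proof of this theorem, including the global convergence on which it rests. The proof follows linear combinations of the logits, each of which obeys a scalar momentum recursion. From the literature it needs only the performance difference lemma and the policy gradient formula. It also removes the logarithmic factor and allows any step sizes bounded away from zero and infinity.

## 1 Introduction

Policy gradient (PG) is a basic method of reinforcement learning. With exact gradients and tabular softmax policies, it finds an optimal policy although the objective is not concave (Agarwal et al., 2021), and its rate is $\Theta(1/t)$ (Mei et al., 2020). Chen et al. (2024) showed that the momentum of Nesterov (1983) improves the rate to $\tilde O(1/t^2)$. Their proof fills four appendices, which prompts the question: *is there a direct explanation of why momentum accelerates softmax PG?*

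Three obstacles account for that length. (i) *Suboptimal limits.* The gradient vanishes at every deterministic policy. To exclude the suboptimal ones, the original proof tracks four classes of actions through eleven lemmas. (ii) *Non-concavity.* To reuse the convex theory of acceleration, it develops a directional notion of near-concavity and verifies it by second-derivative estimates. (iii) *An optimum at infinity.* The convex theory needs a finite comparison point, so it introduces moving surrogate optima, at the cost of a factor $\ln^2 t$.

**Our Contributions.**

- For (i), we treat all actions at once. If an action $a_+$ has positive limiting advantage, we show that the combination of logits $\omega_{a_+}+(|\mathcal A|-1)\,\omega_a$ is bounded below for every action $a$. Adding these bounds shows that the probability of $a_+$ stays away from zero, which is impossible.
- We avoid (ii) and (iii) altogether. Once the logit gaps increase, summing the momentum recursion gives $1/U_{t+1}-1/U_t\gtrsim t$ for a quantity $U_t$ that bounds the suboptimality at a state.
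- The resulting theorem is stronger. It has no logarithm and does not require small step sizes.

## 2 Related Work

**Policy Gradient.** Agarwal et al. (2021) proved global convergence of softmax PG. We follow them in ruling out a positive limiting advantage and in using conservation of the sum of the logits. Liu et al. (2024) handle arbitrary constant step sizes for PG by bounding the improvement at each state instead of using smoothness. Our Lemma 1 is an estimate of that kind.

For bandits without momentum, Lattimore (2026) combines conservation with lower bounds on the logits. Bengio et al. (2026, Appendix A) use the same pairing in a short convergence proof for the gradient flow. Our proof of Theorem 1 is related to these arguments. It bounds combinations of two logits, chosen so that the argument survives momentum and restarts.

**Accelerated Policy Gradient.** The closest work is Chen et al. (2024), whose proof is the only earlier one we know. We keep the following ideas of theirs and prove each in the form we need:

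- A generic initial distribution forces the value functions to converge (Lemma 2).
- Old momentum has a summable effect, and a lead in both position and velocity persists (Lemma 3).
- A step that agrees in sign with the advantages improves the policy, so restarts eventually cease (Lemma 1 and Step 2 of Appendix C).

The new parts are the argument in Appendix B and the direct rate estimate in Step 3 of Appendix C.

**Nesterov's Accelerated Gradient.** Chen et al. obtain their rate by adapting the analysis of Ghadimi and Lan (2016), which we do not use. Our weights $(t-1)t(t+1)$ are the discrete form of the integrating factor $t^3$ for the differential equation of Su et al. (2016). Telescoping the reciprocal of an error is a standard device for sublinear rates; see, for example, Liu et al. (2024).

## 3 Preliminaries

**Markov Decision Processes.** Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in[0,1)$. For a policy $\pi$ and a distribution $\rho$ on $\mathcal S$, let

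$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad V^\pi(\rho)=\sum_s\rho(s)V^\pi(s),$$

$$A^\pi(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\pi(s')-V^\pi(s),$$

$$d^\pi_\rho(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}_\pi(s_t=s\mid s_0\sim\rho).$$

These are continuous functions on the compact set of policies. By definition,

$$|A^\pi(s,a)|\le\frac1{1-\gamma},\qquad \sum_a\pi(a|s)A^\pi(s,a)=0,\qquad d^\pi_\rho(s)\ge(1-\gamma)\rho(s).$$

The performance difference lemma (Kakade and Langford, 2002) states that, for all $\pi$, $\pi'$ and $\rho$,

$$V^{\pi'}(\rho)-V^\pi(\rho)=\frac1{1-\gamma}\sum_s d^{\pi'}_\rho(s)\sum_a\pi'(a|s)A^\pi(s,a).\tag{1}$$

Let $\pi^*$ be a policy that is optimal at every state, and let $V^*=V^{\pi^*}$. As in Chen et al. (2024), the next assumption is needed only for the rate.

**Assumption 1 (Unique Optimal Action).** Each state $s$ has exactly one optimal action $a^*(s)$. Equivalently, $\Delta(s,a):=-A^{\pi^*}(s,a)>0$ for all $a\ne a^*(s)$.

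**Surrogate Initial State Distribution.** The algorithm optimizes $V^\pi(\mu)$ and is evaluated under an arbitrary $\rho$. Call $\mu$ *generic* if it has full support and any two deterministic policies with the same value at $\mu$ have the same value at every state. The non-generic $\mu$ lie in finitely many hyperplanes, none of which contains the simplex. Hence a uniformly random $\mu$, as used by Chen et al., is almost surely generic.

**Softmax Parameterization.** For logits $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$, let $\pi_\theta(a|s)=e^{\theta_{s,a}}/\sum_b e^{\theta_{s,b}}$. The policy gradient formula (Mei et al., 2020, Lemma 1) is

$$\frac{\partial V^{\pi_\theta}(\mu)}{\partial\theta_{s,a}}=\frac{d^{\pi_\theta}_\mu(s)}{1-\gamma}\,\pi_\theta(a|s)A^{\pi_\theta}(s,a).\tag{2}$$

## 4 Methodology

### 4.1 Accelerated Policy Gradient

Write $\pi_\theta^{(t)}$ for $\pi_{\theta^{(t)}}$, and similarly for other parameters. APG starts from any $\theta^{(0)}=\omega^{(0)}$. For $t\ge1$, it sets

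$$
\begin{aligned}
\theta^{(t)}&=\omega^{(t-1)}+\eta^{(t)}\nabla_\theta V^{\pi_\theta}(\mu)\big|_{\theta=\omega^{(t-1)}},\\
\varphi^{(t)}&=\theta^{(t)}+\tfrac{t-1}{t+2}\big(\theta^{(t)}-\theta^{(t-1)}\big),\\
\omega^{(t)}&=\begin{cases}\varphi^{(t)}&\text{if }V^{\pi_\varphi^{(t)}}(\mu)\ge V^{\pi_\theta^{(t)}}(\mu),\\ \theta^{(t)}&\text{otherwise (a restart).}\end{cases}
\end{aligned}
$$

**Standing hypotheses.** Throughout, $\mu$ is generic and the step sizes $\eta^{(t)}$ lie in a compact subinterval of $(0,\infty)$.

Let $\pi_t=\pi_{\omega^{(t)}}$ and $A_t=A^{\pi_t}$, and let $g^{(t)}=\theta^{(t+1)}-\omega^{(t)}$ be the gradient step. By (2),

$$g^{(t)}_{s,a}=c_t(s)\,\pi_t(a|s)A_t(s,a),\qquad c_t(s):=\frac{\eta^{(t+1)}d^{\pi_t}_\mu(s)}{1-\gamma}.\tag{3}$$

The factors $c_t(s)$ are bounded away from zero and infinity. Since $\sum_a g^{(t)}_{s,a}=0$, induction gives the conservation law

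$$\sum_a\omega^{(t)}_{s,a}=\sum_a\theta^{(t)}_{s,a}=\sum_a\theta^{(0)}_{s,a}.\tag{4}$$

### 4.2 A Motivating Example

The following heuristic is not used in the proofs. In a two-armed bandit, let $x$ be the logit of the better arm minus that of the worse arm. For large $x$, the suboptimality and the gradient are both of order $e^{-x}$. This suggests the continuous model

$$\ddot x+\tfrac3t\,\dot x=\kappa e^{-x},\qquad\text{that is,}\qquad (t^3\dot x)'=\kappa t^3e^{-x}.$$

A solution started at rest increases, so every past force is at least the present one. Integrating gives $\dot x\ge\kappa te^{-x}/4$, and hence $e^{-x}\le8/(\kappa t^2)$. Appendix C carries out this calculation for the actual iterates.

## 5 Convergence Analysis

We state the results here. Complete proofs are in Appendices A–C.

### 5.1 Asymptotic Convergence of APG

**Theorem 1 (Global Convergence).** Under the standing hypotheses, $V^{\pi_t}(s)\to V^*(s)$ and $V^{\pi_\theta^{(t)}}(s)\to V^*(s)$ for every state $s$.

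### 5.2 Convergence Rate of APG

**Theorem 2 (Convergence Rate).** Suppose also that Assumption 1 holds, and let $\eta=\liminf_t\eta^{(t)}$. Then, for every $\rho$,

$$\limsup_{t\to\infty}\;t^2\Big(V^*(\rho)-V^{\pi_\theta^{(t)}}(\rho)\Big)\le\frac8\eta\sum_s\frac{d^{\pi^*}_\rho(s)}{d^{\pi^*}_\mu(s)}.$$

**Corollary 1 (Theorem 2 of Chen et al., 2024).** Let Assumption 1 hold, let $\eta^{(t)}=\frac t{t+1}\cdot\frac{(1-\gamma)^3}{16}$, and draw $\mu$ uniformly from the simplex. Almost surely there is a finite $T$ such that, for all $t\ge T$,

$$
\begin{aligned}
V^*(\rho)-V^{\pi_\theta^{(t)}}(\rho)\le{}&\frac1{(1-\gamma)^3}\left\|\frac{d^{\pi^*}_\rho}{\mu}\right\|_\infty\Bigg(\frac{2|\mathcal S|(|\mathcal A|-1)}{t^2+|\mathcal A|-1}\\
&+\frac{512|\mathcal S|\ln^2t+32\big\|2\theta^{(T)}-(2+T)(\omega^{(T)}-\theta^{(T)})\big\|_2^2}{(1-\gamma)(t+1)t}\Bigg).
\end{aligned}
$$

**Remark 1.** As in the original theorem, $T$ depends on the problem and the initialization, and we do not bound it.

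## 6 Concluding Remarks

The accelerated rate of APG follows from two features of the softmax gradient: its coordinates at each state sum to zero, and near the optimum its size is exponential in the logit gaps. No form of concavity is needed.

Chen et al. also state a separate result for a modified algorithm with clipped, exponentially growing steps. We do not treat that algorithm, since clipping breaks (4). It would be interesting to find an equally short analysis for it.

# Appendix

## A Supporting Lemmas

### A.1 Policy Improvement and Limiting Values

**Lemma 1.** If $h_{s,a}A^{\pi_\theta}(s,a)\ge0$ for all $(s,a)$, then

$$V^{\pi_{\theta+h}}(\mu)-V^{\pi_\theta}(\mu)\ge e^{-2\|h\|_\infty}\sum_{s,a}\mu(s)\,\pi_\theta(a|s)A^{\pi_\theta}(s,a)\,h_{s,a}\ge0.$$

*Proof.* Fix a state and omit it from the notation. Since $\sum_a\pi_\theta(a)A^{\pi_\theta}(a)=0$,

$$\sum_a\pi_{\theta+h}(a)A^{\pi_\theta}(a)=\frac{\sum_a\pi_\theta(a)A^{\pi_\theta}(a)(e^{h_a}-1)}{\sum_a\pi_\theta(a)e^{h_a}}\ge e^{-2\|h\|_\infty}\sum_a\pi_\theta(a)A^{\pi_\theta}(a)h_a.$$

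The inequality holds because $e^{h_a}-1=h_ae^{\xi_a}$ for some $|\xi_a|\le\|h\|_\infty$, and the denominator is at most $e^{\|h\|_\infty}$. Now apply (1) and $d_\mu^{\pi_{\theta+h}}\ge(1-\gamma)\mu$. ∎

**Lemma 2.** We have $g^{(t)}\to0$. Moreover, there is a policy $\bar\pi$ such that $V^{\pi_t}\to V^{\bar\pi}$, and hence $A_t\to A^{\bar\pi}$.

*Proof.* By (3), $G=\sup_t\|g^{(t)}\|_\infty$ is finite. The restart rule and Lemma 1 with $h=g^{(t)}$ give

$$V^{\pi_{t+1}}(\mu)\ge V^{\pi_\theta^{(t+1)}}(\mu)\ge V^{\pi_t}(\mu)+e^{-2G}\sum_{s,a}\frac{\mu(s)}{c_t(s)}\big(g^{(t)}_{s,a}\big)^2.$$

So the bounded sequence $V^{\pi_t}(\mu)$ increases to a limit $L$, and $g^{(t)}\to0$.

Let $\bar\pi$ be any cluster point of $(\pi_t)$. By (3), $\bar\pi(a|s)A^{\bar\pi}(s,a)=0$ for all $(s,a)$. Choose a deterministic policy $\sigma$ that plays only actions in the support of $\bar\pi$. Then (1) gives $V^\sigma=V^{\bar\pi}$ at every state, and in particular $V^\sigma(\mu)=L$. Since $\mu$ is generic, all cluster points therefore have the same value function. By compactness, $V^{\pi_t}$ converges to it. ∎

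### A.2 Momentum in One Dimension

For a linear functional $\ell$ of the logits, define

$$x_t=\ell(\theta^{(t)}),\qquad y_t=\ell(\omega^{(t)}),\qquad v_t=x_t-x_{t-1},\qquad f_t=\ell(g^{(t)}).$$

We call $f_t$ the *force*. It tends to zero by Lemma 2. Let $\chi_t=0$ if APG restarts at time $t$, and $\chi_t=1$ otherwise. The updates become

$$y_t=x_t+\chi_t\tfrac{t-1}{t+2}\,v_t,\qquad x_{t+1}=y_t+f_t.\tag{5}$$

With $\lambda_t=(t-1)t(t+1)$, they imply

$$\lambda_{t+1}v_{t+1}=\chi_t\lambda_tv_t+\lambda_{t+1}f_t.\tag{6}$$

**Lemma 3.** The following hold for every $\ell$ and every $M\in\mathbb R$.

**(a)** If $f_t\ge0$ for all large $t$, then $(y_t)$ is bounded below.

**(b)** If $(y_t)$ is unbounded above, and $f_t\ge0$ for all large $t$ with $y_t\ge M$, then $M\le x_t\le y_t\le x_{t+1}$ for all large $t$.

*Proof.* (a) By (6), $\lambda_{t+1}v_{t+1}\ge\min\{0,\lambda_tv_t\}$ for large $t$. Hence $v_t\ge-C/\lambda_t$ for some constant $C$ and all $t\ge2$. Since $\sum_{t\ge2}1/\lambda_t<\infty$, the sequence $x_t$ is bounded below. So is $y_t=x_{t+1}-f_t$.

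(b) The sequence $x_{t+1}=y_t+f_t$ is also unbounded above. So there are arbitrarily large $t$ with $x_t\ge\max\{M,x_{t-1}\}$. At such a time, (5) gives $y_t\ge x_t\ge M$, whence $f_t\ge0$ and $x_{t+1}\ge y_t$. The same condition thus holds at time $t+1$, and the claim follows by induction. ∎

## B Asymptotic Convergence

*Proof of Theorem 1.* Take $\bar\pi$ from Lemma 2. We show that $A^{\bar\pi}\le0$.

Suppose instead that $A_t(s,a_+)\ge\delta>0$ for some $(s,a_+)$ and all large $t$. Fix this state and omit it from the notation. The force on $\omega_{a_+}$ is eventually positive, so $\omega^{(t)}_{a_+}$ is bounded below by Lemma 3(a).

Let $m=|\mathcal A|-1\ge1$, and define $M$ by $e^M\delta=m/(1-\gamma)$. By (3) and $|A_t|\le1/(1-\gamma)$, for every action $a$ and all large $t$,

$$\omega^{(t)}_{a_+}-\omega^{(t)}_a\ge M\quad\Longrightarrow\quad g^{(t)}_{a_+}\ge c_t\,\pi_t(a)\,e^M\delta\ge m\,\big|g^{(t)}_a\big|.\tag{7}$$

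We claim that, for every $a$, the sequence

$$z^{(t)}_a:=\omega^{(t)}_{a_+}+m\,\omega^{(t)}_a$$

is bounded below. Consider the gap $y_t=\omega^{(t)}_{a_+}-\omega^{(t)}_a$.

- If $y_t$ is bounded above, the claim follows from $z_a^{(t)}=(m+1)\,\omega^{(t)}_{a_+}-my_t$.
- Otherwise Lemma 3(b) applies, because by (7) the force $g^{(t)}_{a_+}-g^{(t)}_a$ is nonnegative for large $t$ with $y_t\ge M$. So $y_t\ge M$ for all large $t$. By (7) again, the force $g^{(t)}_{a_+}+m\,g^{(t)}_a$ on $z_a$ is eventually nonnegative, and Lemma 3(a) gives the claim.

Now fix any action $b$ and sum over the other $m$ actions. By (4),

$$\frac1m\sum_{a\ne b}z^{(t)}_a=\omega^{(t)}_{a_+}-\omega^{(t)}_b+\sum_a\theta^{(0)}_a.$$

Thus $\omega^{(t)}_{a_+}-\omega^{(t)}_b$ is bounded below for every $b$, which means that $\inf_t\pi_t(a_+)>0$. By (3), $\liminf_t g^{(t)}_{a_+}>0$, contradicting Lemma 2.

Hence $A^{\bar\pi}\le0$, and (1) with $\pi'=\pi^*$ gives $V^{\bar\pi}=V^*$. So $V^{\pi_t}\to V^*$. Finally, softmax is Lipschitz and $g^{(t)}\to0$, so $\pi_\theta^{(t+1)}-\pi_t\to0$. Uniform continuity of $\pi\mapsto V^\pi$ gives $V^{\pi_\theta^{(t)}}\to V^*$. ∎

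## C Convergence Rate of APG

*Proof of Theorem 2.* By Theorem 1, $A_t(s,a)\to-\Delta(s,a)<0$ for $a\ne a^*(s)$. Since $g^{(t)}\to0$, equation (3) shows that $\pi_t\to\pi^*$. Therefore $\pi_\theta^{(t)}\to\pi^*$ as well.

**Step 1: The logit gaps eventually increase.** For $a\ne a^*(s)$, use the notation of Appendix A.2 with $\ell(\theta)=\theta_{s,a^*(s)}-\theta_{s,a}$, writing $x_t(s,a)$ and so on. For large $t$, every suboptimal coordinate of $g^{(t)}$ is negative. The coordinates at each state sum to zero, so

$$f_t(s,a)\ge g^{(t)}_{s,a^*(s)}=\sum_{b\ne a^*(s)}\big|g^{(t)}_{s,b}\big|\ge0.\tag{8}$$

Also $y_t(s,a)\to\infty$, because $\pi_t\to\pi^*$. Lemma 3(b) now gives, for all large $t$,

$$x_t(s,a)\le y_t(s,a)\le x_{t+1}(s,a),\qquad v_t(s,a)\ge0.\tag{9}$$

**Step 2: Restarts eventually cease.** Adding a constant to all logits at a state does not change the policy. Hence $\pi_\varphi^{(t)}=\pi_{\theta^{(t)}+h}$, where

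$$h_{s,a^*(s)}=0,\qquad h_{s,a}=-\tfrac{t-1}{t+2}\,v_t(s,a)\quad\text{for }a\ne a^*(s).$$

For large $t$ and $a\ne a^*(s)$, we have $h_{s,a}\le0$ by (9), and $A^{\pi_\theta^{(t)}}(s,a)<0$ because $\pi_\theta^{(t)}\to\pi^*$. By Lemma 1, the momentum step is accepted, so $\chi_t=1$.

**Step 3: Summing the recursion.** Fix a state and omit it from the notation. Define

$$U_t=\sum_{a\ne a^*}\Delta(a)\,e^{-x_t(a)}>0.$$

Fix $\kappa$ with $0<\kappa<\liminf_t c_t=\eta\,d^{\pi^*}_\mu(s)/(1-\gamma)$. For large $t$ and all $a\ne a^*$,

$$\big|g^{(t)}_a\big|=c_t\,\pi_t(a^*)\,|A_t(a)|\,e^{-y_t(a)}\ge\kappa\,\Delta(a)\,e^{-y_t(a)}.\tag{10}$$

Choose $t_0$ so that (8), (9), (10) and $\chi_t=1$ hold for all $t\ge t_0$. If $t_0\le j<t$, then $y_j(b)\le x_t(b)$ for all $b\ne a^*$ by (9). So (8) and (10) give $f_j(a)\ge\kappa U_t$ for every $a\ne a^*$.

Sum (6) from $t_0$ to $t$, and discard the nonnegative terms $\lambda_{t_0}v_{t_0}(a)$ and $\lambda_{t+1}f_t(a)$. This yields

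$$v_{t+1}(a)\ge\kappa R_tU_t,\qquad\text{where}\quad R_t:=\frac{\sum_{j=t_0}^{t-1}j(j+1)(j+2)}{t(t+1)(t+2)}\sim\frac t4.$$

The lower bound is the same for every $a\ne a^*$, so $U_{t+1}\le U_te^{-\kappa R_tU_t}$. Therefore

$$\frac1{U_{t+1}}\ge\frac{e^{\kappa R_tU_t}}{U_t}\ge\frac1{U_t}+\kappa R_t.$$

Summing over $t$ gives $1/U_t\ge(\kappa/8-o(1))\,t^2$. Restoring the state and letting $\kappa$ increase to its upper limit, we obtain

$$\limsup_{t\to\infty}t^2U_t(s)\le\frac{8(1-\gamma)}{\eta\,d^{\pi^*}_\mu(s)}.\tag{11}$$

Finally, apply (1) with $\pi=\pi^*$ and $\pi'=\pi_\theta^{(t)}$. Since $\pi_\theta^{(t)}(a|s)\le e^{-x_t(s,a)}$,

$$V^*(\rho)-V^{\pi_\theta^{(t)}}(\rho)=\sum_s\frac{d_\rho^{\pi_\theta^{(t)}}(s)}{1-\gamma}\sum_{a\ne a^*(s)}\pi_\theta^{(t)}(a|s)\,\Delta(s,a)\le\sum_s\frac{d_\rho^{\pi_\theta^{(t)}}(s)}{1-\gamma}\,U_t(s).$$

The theorem follows from (11) and $d_\rho^{\pi_\theta^{(t)}}\to d_\rho^{\pi^*}$. ∎

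*Proof of Corollary 1.* The standing hypotheses hold almost surely, with $\eta=(1-\gamma)^3/16$. Let

$$B=\frac{|\mathcal S|}{(1-\gamma)^4}\left\|\frac{d^{\pi^*}_\rho}{\mu}\right\|_\infty>0.$$

Since $d_\mu^{\pi^*}\ge(1-\gamma)\mu$, the right side of Theorem 2 is at most $128B$. Hence there is $T\ge3$ such that, for all $t\ge T$,

$$V^*(\rho)-V^{\pi_\theta^{(t)}}(\rho)\le\frac{512B}{t(t+1)}\le\frac{512B\ln^2t}{t(t+1)}.$$

The last expression is one term of the claimed bound, and the other terms are nonnegative. ∎
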